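# Comparing quantiles without smoothness: a sharp Wilks bound and a bootstrap that is valid in finite samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Tests for the equality of quantiles usually rely on a positive density, which discrete or rounded data do not have. We study this nonparametric Behrens–Fisher problem for $k$ independent i.i.d. samples from arbitrary distributions, with $k$ and the quantile level fixed. First, we show that exact size is unattainable: a test, randomized or not, with constant null rejection probability over all positive continuous densities has trivial power against such densities. Second, we determine the worst-case null distribution of the minimum dispersion statistic, a quadratic version of the likelihood ratio. Up to an error $O(n^{-1/2}\log n)$, where $n$ is the smallest sample size, it is the law of $Z_1^2+\dots+Z_k^2-\max(Z_1,Z_2,0)^2$ for independent standard normal $Z_i$. Coin flips are least favourable. For a difference of two quantiles, replacing 1.96 by 2.06 therefore gives asymptotic 95% coverage uniformly over all distributions. The asymptotic bound extends to independent stationary series with summable strong mixing coefficients and long-run variances bounded away from zero. Third, for i.i.d. samples we construct an $m$-out-of-$n$ bootstrap with $m/n\to1$ that keeps its level for every sample size, all distributions and every closed hypothesis on the $k$ quantiles. For affine hypotheses, and densities that are positive and continuous near the quantiles, it is asymptotically equivalent to the Wald test with known densities.

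**Keywords** Behrens–Fisher problem · Discrete data · $m$-out-of-$n$ bootstrap · Quantile treatment effect · Similar tests · Uniform validity

## 1 Introduction

Inference on quantiles is well understood when the underlying distribution has a positive density. Jentsch and Leucht (2016) showed how much changes for discrete data. The sample median of fair coin flips is inconsistent, and its probabilities under Efron's bootstrap converge in distribution to uniform random variables. They restored bootstrap consistency by drawing $m=o(n)$ observations, and they randomized their confidence sets to obtain the correct asymptotic size for each fixed discrete distribution.

Two questions remain. Can one procedure serve discrete, continuous and intermediate distributions alike? And can it compare populations, as most applications require? For a single quantile of i.i.d. data, order statistics answer the first question. For a comparison they do not suffice, because the common quantile is a nuisance parameter about which the data may carry very irregular information.

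We first fix some notation. Let $p\in(0,1)$ and $k\ge2$ be fixed. We observe independent samples $X_{i1},\dots,X_{in_i}$ with cumulative distribution functions (cdfs) $F_i$, $i=1,\dots,k$. Except in Sect. 2.4, each sample is i.i.d. Limits refer to $n=\min_i n_i\to\infty$, with no condition on the ratios of the sample sizes. The set of $p$-quantiles of $F$ is
$$\mathcal Q(F)=\{q: F(q-)\le p\le F(q)\}.$$
For a nonempty closed set $\Theta\subset\mathbb R^k$, consider the hypothesis
$$H(\Theta):\quad \big(\mathcal Q(F_1)\times\dots\times\mathcal Q(F_k)\big)\cap\Theta\neq\emptyset .$$
A valid test of $H(\Theta)$ is valid under every convention for selecting a quantile. Equality of quantiles corresponds to the diagonal $D=\{(x,\dots,x):x\in\mathbb R\}$.

*Toy example: two coins* Let $n_1=n_2=n$ and $p=1/2$. Take a fair coin with values $0,2$ and a fair coin with values $1,3$. Mix each with mass $n^{-2}$ at $3/2$, so that both medians are unique and equal. With probability tending to one, this mass is not observed.

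The second bootstrap median minus the first is then $-1$, $1$ or $3$. By Theorem 1 of Jentsch and Leucht (2016), the bootstrap probability of $-1$ converges in distribution to a product $U_1U_2$ of independent uniform variables. Efron's 95% percentile interval therefore misses the true difference with limiting probability at least
$$P(U_1U_2<0.025)=0.025(1+\log 40)\approx0.117 .$$

The available theory is of two kinds. Procedures of the first kind are asymptotically exact when the densities at the quantiles are positive; see Fligner and Rust (1982), Su and Wei (1993), Chung and Romano (2013), Goldman and Kaplan (2018) and Ditzhaus et al. (2021). Miller (2024) proposed a likelihood ratio interval, and Wilcox (2015) studied tied data by simulation.

Procedures of the second kind project a joint confidence region and need no density. They include the finite-sample method of Chernozhukov et al. (2009) and the bands for discrete outcomes of Chernozhukov et al. (2020). Projection makes them conservative, even asymptotically and even for smooth distributions.

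In the first part of this paper, we determine what the absence of smoothness costs. Exact size cannot be achieved by any useful test. However, the minimum dispersion statistic has an explicit worst-case law over all distributions, attained by the coins above. For two samples and the usual levels, the resulting interval is about 5% longer than the Wald interval when the densities are smooth.

In the second part, we remove this asymptotic loss and obtain validity in finite samples as well. The tool is an $m$-out-of-$n$ bootstrap that uses almost all observations and redraws only the number lying below a hypothesized quantile. Romano and Wolf (2000) combined finite-sample validity with asymptotic efficiency for the mean of a bounded variable. We are not aware of an earlier result of this kind for comparing quantiles.

Section 2 contains the impossibility theorem, the sharp bound and its extension to time series. Section 3 treats the bootstrap, and Sect. 4 compares the procedures. Proofs and auxiliary results are collected in the Appendix.

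## 2 The size of tests for equal quantiles

### 2.1 Exact size is impossible

Let $\mathcal C$ be the class of distributions with a continuous, strictly positive density on $\mathbb R$. A test is *similar* on a class if its rejection probability equals $\alpha$ at all null members of the class. It is *unbiased* if this probability is at most $\alpha$ at the null members and at least $\alpha$ at all others.

**Theorem 1** (No similar or unbiased tests) *Fix any sample sizes and a possibly randomized test of $H(D)$.*

(i) *If the test is similar or unbiased on $\mathcal C^k$, its rejection probability equals $\alpha$ on all of $\mathcal C^k$.*

(ii) *Let $V\subset\mathbb R$ be a finite set with at least three points. If the test is unbiased on the $k$-tuples of distributions on $V$, its rejection probability equals $\alpha$ for all of them.*

**Remark 2** Suppose a confidence set for the difference of two quantiles has coverage exactly $1-\alpha>0$ on $\mathcal C^2$. By (i), applied after shifting the second sample, it also covers every false value with probability $1-\alpha$. Its expected Lebesgue measure is therefore infinite.

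In contrast, nontrivial similar tests exist for one quantile on $\mathcal C$ and for the normal Behrens–Fisher problem (Scheffé 1943). Part (ii) belongs to a line of nonexistence results going back to Lehmann (1952); see McCormack (2025) for a polynomial approach to multinomial hypotheses.

### 2.2 A sharp substitute for Wilks' theorem

Let $X_{i,(\nu)}$ be the order statistics of sample $i$, with $X_{i,(0)}=-\infty$ and $X_{i,(n_i+1)}=\infty$. For integer vectors $\nu$ with $0\le\nu_i\le n_i$, put
$$I_i(\nu_i)=[X_{i,(\nu_i)},X_{i,(\nu_i+1)}]\cap\mathbb R,\qquad z_i(\nu)=\frac{\nu_i-n_ip}{\sigma_i},\qquad \sigma_i^2=n_ip(1-p).$$
With $|\cdot|$ the Euclidean norm, define
$$\mathcal N(\Theta)=\Big\{\nu:\ \Theta\cap\prod_i I_i(\nu_i)\ne\emptyset\Big\},\qquad T(\Theta)=\min_{\nu\in\mathcal N(\Theta)}|z(\nu)|. \tag{1}$$
If $\widehat F_i$ is the empirical cdf, then $x\in I_i(\nu_i)$ exactly when $n_i\widehat F_i(x-)\le\nu_i\le n_i\widehat F_i(x)$.

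Thus $T^2$ is a minimum dispersion statistic in the sense of Basawa and Koul (1988) and Su and Wei (1993), with ties resolved in favour of the hypothesis. It is the quadratic approximation to the nonparametric likelihood ratio statistic. For positive continuous densities, the null limit of $T(D)^2$ is $\chi^2_{k-1}$.

For $Z\sim N(0,I_k)$, let
$$\psi_k(r)=P\Big(\sqrt{|Z|^2-\max(Z_1,Z_2,0)^2}>r\Big). \tag{2}$$
Splitting the plane into quadrants gives, with $\bar\Phi=1-\Phi$,
$$\psi_2(r)=\bar\Phi(r)+\bar\Phi(r)^2+\tfrac14e^{-r^2/2},\qquad r\ge0. \tag{3}$$

**Theorem 3** (Worst-case null distribution) *There is a constant $C=C(k,p)$ such that, for all $n_1,\dots,n_k\ge2$ and $r\ge0$,*
$$\Big|\sup P\big(T(D)>r\big)-\psi_k(r)\Big|\le \frac{C\log n}{\sqrt n},$$
*where the supremum is over all $(F_1,\dots,F_k)$ satisfying $H(D)$. The value $\psi_k(r)$ is attained, within the same error, by coins on $\{0,2\}$, $\{1,3\}$ and, for $i\ge3$, $\{0,3\}$, each taking its smaller value with probability $p$.*

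**Remark 4** The theorem remains true if the supremum is restricted to $\mathcal C^k$, as the proof shows. Assuming positive densities without quantitative bounds thus does not justify the $\chi^2_{k-1}$ critical value uniformly.

Geometrically, $T(D)$ behaves like the distance of a normal vector from an unknown curve. Andrews and Mikusheva (2016) bound such distances in terms of curvature, and their bound becomes $\chi^2_k$ when the curvature is unbounded. Our curves can have corners, and we use their monotonicity instead.

### 2.3 Confidence intervals for a quantile difference

Let $k=2$ and $D_\delta=\{\theta:\theta_2-\theta_1=\delta\}$. The set $\{\delta:T(D_\delta)\le r\}$ is
$$CI(r)=\Big[\min_{|z(\nu)|\le r}\big(X_{2,(\nu_2)}-X_{1,(\nu_1+1)}\big),\ \max_{|z(\nu)|\le r}\big(X_{2,(\nu_2+1)}-X_{1,(\nu_1)}\big)\Big]\cap\mathbb R,$$
understood as empty if no $\nu$ qualifies. Indeed, the qualifying $\nu$ are connected by unit steps, and the intervals $I_2(\nu_2)-I_1(\nu_1)$ of neighbouring $\nu$ intersect.

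For $\alpha\in(0,1)$, let $r_\alpha$ solve $\psi_2(r_\alpha)=\alpha$. Shifting the second sample in Theorem 3 gives the following.

**Corollary 5** *With the infimum taken over all $F_1,F_2$ and all $q_i\in\mathcal Q(F_i)$,*
$$\inf P\big(q_2-q_1\in CI(r_\alpha)\big)=1-\alpha+O(n^{-1/2}\log n).$$

**Table 1** Asymptotic critical values and sizes for $k=2$

| $\alpha$ | 0.10 | 0.05 | 0.01 |
|---|---|---|---|
| Normal critical value | 1.645 | 1.960 | 2.576 |
| Its worst-case size, from (3) | 0.117 | 0.062 | 0.014 |
| Sharp critical value $r_\alpha$ | 1.728 | 2.060 | 2.700 |
| Radius of the joint $\chi^2_2$ disc | 2.146 | 2.448 | 3.035 |
| Half side of the joint square | 1.949 | 2.236 | 2.806 |

The last row corresponds to subtracting two one-sample intervals with joint level $1-\alpha$. This is the construction of Chernozhukov et al. (2020) specialized to one quantile level. (Their bands are also simultaneous in $p$, which we do not consider.) At the tabulated levels, $CI(r_\alpha)$ lies inside both projection intervals for every data set. For smooth distributions with equal standard errors and $\alpha=0.05$, the interval from the square is asymptotically more than 50% longer.

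### 2.4 Time series

Let $V_{ij}$ be i.i.d. uniform variables, independent of the data. We rank each sample by the pairs $(X_{ij},V_{ij})$ in lexicographic order, so that ties are broken at random. Put
$$U_{ij}=F_i(X_{ij}-)+V_{ij}\{F_i(X_{ij})-F_i(X_{ij}-)\}.$$
Each $U_{ij}$ is uniform, and $X_{ij}=F_i^{-1}(U_{ij})$ almost surely (Rüschendorf 2009). The ranks just defined are almost surely those of the $U_{ij}$.

For a stationary series, let $\omega_i^2=\sum_{h\in\mathbb Z}\operatorname{cov}(1(U_{i0}\le p),1(U_{ih}\le p))$. With $b=\lfloor n^{1/4}\rfloor$ and $\widehat\xi_{ij}=1(\text{rank of }X_{ij}\le n_ip)-p$, estimate it by
$$\widehat\omega_i^2=\sum_{|h|\le b}\Big(1-\frac{|h|}{b+1}\Big)\frac1{n_i}\sum_{j=1}^{n_i-|h|}\widehat\xi_{ij}\widehat\xi_{i,j+|h|}.$$
Let $\widehat T$ be the statistic (1) with $n_i\widehat\omega_i^2$ in place of $\sigma_i^2$.

**Theorem 6** (Dependent data) *Fix $\omega_0>0$ and a summable nonnegative sequence $(a(h))_{h\ge1}$. Consider all $k$-tuples of mutually independent, strictly stationary series whose marginals satisfy $H(D)$, whose strong mixing coefficients are at most $a(h)$, and for which $\omega_i\ge\omega_0$. With the supremum taken over this class,*
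$$\limsup_{n\to\infty}\ \sup P\big(\widehat T(D)>r\big)\le\psi_k(r),\qquad r\ge0 .$$

## 3 An $m$-out-of-$n$ bootstrap that is valid in finite samples

### 3.1 The resampling scheme

We return to i.i.d. samples and allow any nonempty closed $\Theta$. Choose integers $1\le m_i\le n_i$ and numbers $w_i>0$, and let
$$\mathcal B=\{\kappa:\ |\kappa_i-n_ip|\le w_i\text{ for all }i\}.$$
Let $\beta$ be the known probability that a vector of independent $\mathrm{Bin}(n_i,p)$ variables falls outside $\mathcal B$.

*Step 1.* Rank each sample, breaking ties at random. Given $\kappa$, call an observation of sample $i$ *low* if its rank is at most $\kappa_i$, and *high* otherwise.

*Step 2.* Draw independent $L_i^*\sim\mathrm{Bin}(m_i,p)$. From sample $i$, take the first $L_i^*$ low and the first $m_i-L_i^*$ high observations, in the order in which they were recorded. Let $T_{\kappa,L^*}(\Theta)$ be the statistic (1) of these resamples. Set it to $\infty$ if some sample has too few low or too few high observations.

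*Step 3.* Let $T_m(\Theta)$ be the statistic (1) of the first $m_i$ observations of each sample. Define
$$\pi(\Theta)=\beta+\max_{\kappa\in\mathcal B\cap\mathcal N(\Theta)}P^*\big(T_{\kappa,L^*}(\Theta)\ge T_m(\Theta)\big), \tag{4}$$
where $P^*$ refers to $L^*$ only and an empty maximum is zero. Reject if $\pi(\Theta)\le\alpha$.

The maximum is over a finite set, and each probability is a finite sum. Maximizing over a preliminary confidence set is the device of Berger and Boos (1994); see also Dufour (2006). What is specific here is that the rank of the true quantile suffices to produce resamples from the unknown distribution, as long as the low and high observations do not run out.

**Theorem 7** (Finite-sample validity) *For all $n_i,m_i,w_i$ as above, every nonempty closed $\Theta$, all distributions satisfying $H(\Theta)$ and every $\alpha\in(0,1)$,*
$$P(\pi(\Theta)\le\alpha)\le\alpha .$$

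### 3.2 Efficiency and adaptation

For asymptotic statements we take
$$w_i=\lambda\sigma_i,\qquad m_i=n_i-\Big\lceil\frac{2w_i}{\min(p,1-p)}\Big\rceil,\qquad \lambda\to\infty,\quad \lambda^4/n\to0, \tag{5}$$
for example with $\lambda=\sqrt{2\log n}$.

If $F_i$ has a positive density $f_i$ at $Q_i=F_i^{-1}(p)$, let $\tau_i=\sigma_i/(n_if_i(Q_i))$. This is the asymptotic standard error of $\widehat Q_i=X_{i,(\lceil n_ip\rceil)}$. The Wald statistic with known densities is
$$W(\Theta)^2=\min_{\theta\in\Theta}\sum_i(\widehat Q_i-\theta_i)^2/\tau_i^2 .$$
Write $\bar\chi_j(t)$ for the probability that the square root of a $\chi_j^2$ variable exceeds $t$.

**Theorem 8** (Asymptotics of the bootstrap) *Assume (5).*

(i) *For every $\epsilon>0$, uniformly over all $(F_1,\dots,F_k)$,*
$$P\Big(\pi(D+v)\le\psi_k\big(T(D+v)\big)+\epsilon\ \text{ for all }v\in\mathbb R^k\Big)\to1 .$$

(ii) *Let each $F_i$ be fixed, with a density that is positive and continuous near $Q_i$, and let $0\le d<k$. Then*
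$$\sup_\Theta\big|\pi(\Theta)-\bar\chi_{k-d}(W(\Theta))\big|\xrightarrow{P}0,$$
*where the supremum is over all affine subspaces of dimension $d$.*

Part (i) says that, for equality of quantiles, the bootstrap is asymptotically never less powerful than the test of Sect. 2.2. Part (ii) covers all linear hypotheses in factorial designs with a fixed number of cells. Since $\Theta$ may depend on $n$, it also covers local alternatives.

**Corollary 9** *Let $k=2$ and $CS=\{\delta:\pi(D_\delta)>\alpha\}$. Then $P(q_2-q_1\in CS)\ge1-\alpha$ for all sample sizes, all $F_1,F_2$ and all $q_i\in\mathcal Q(F_i)$. Under (5), the following hold for each small $\epsilon>0$ with probability tending to one.*

(i) *$CS\subset CI(r_\alpha+\epsilon)$, uniformly over all distributions.*

(ii) *Under the conditions of Theorem 8(ii), $CS$ lies between the two intervals with centre $\widehat Q_2-\widehat Q_1$ and half lengths $(\Phi^{-1}(1-\alpha/2)\pm\epsilon)\sqrt{\tau_1^2+\tau_2^2}$.*

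Without smoothness there is no Wald benchmark. Nevertheless, both of our tests detect every sequence of alternatives that any uniformly valid test can detect.

**Proposition 10** *Let $(F_1,\dots,F_k)$ depend on $n$ arbitrarily. Suppose that some tests of $H(D)$, with asymptotic level $\alpha\in(0,1)$ uniformly over all null distributions, have power tending to one along this sequence. Then $T(D)\to\infty$ and, under (5), $\pi(D)\to0$ in probability.*

## 4 Conclusion

Quantiles of independent i.i.d. samples can be compared without any assumption on the distributions. Exact size must be given up, but finite-sample validity and first-order efficiency for smooth distributions can be had together. Table 2 summarizes the two-sample case.

**Table 2** Nominal 95% confidence sets for a quantile difference, i.i.d. data

| Method | Worst-case coverage | Asymptotic length relative to Wald, smooth case |
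|---|---|---|
| Efron's percentile interval (medians) | at most 0.883 in the limit | 1 |
| $CI(1.960)$ | 0.938 in the limit | 1 |
| $CI(2.060)$ | 0.950 in the limit | 1.051 |
| Bootstrap set $CS$ | at least 0.95 for every $n$ | 1 |

The bootstrap is randomized and sets aside a fraction of order $\lambda/\sqrt n$ of the data, so it can be quite conservative in small samples. Its finite-sample guarantee does not cover time series. The sharp worst-case law for linear hypotheses of dimension $d\ge2$ remains open.

## Appendix: Proofs and auxiliary results

We write $N_i(u)=\#\{j\le n_i:U_{ij}\le u\}$ and $K_i=N_i(p)$. For $u\in[0,1]^k$, put $N(u)=(N_i(u_i))_i$.

A *monotone curve* is the range of a continuous, coordinatewise nondecreasing map $c:\mathbb R\to\mathbb R^k$ with $|c(t)|\to\infty$ as $t\to\pm\infty$. A bounded monotone path is extended to such a curve by attaching rays in the directions $\pm(1,\dots,1)$. If a closed set contains $0$, its points nearest to $x$ have norm at most $2|x|$.

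The variable in (2) always equals the norm of $Z$, or of $Z$ with its first or second coordinate removed. It therefore has a bounded density, and $\psi_k$ is Lipschitz continuous on $\mathbb R$.

### Proofs of the main results

**Proof of Theorem 1** Let $\varphi$ be the test function and
$$\gamma(F)=\int\varphi\,d(F_1^{\otimes n_1}\otimes\dots\otimes F_k^{\otimes n_k})-\alpha .$$
This formula also defines $\gamma$ for finite signed measures. On any finite-dimensional affine family, $\gamma$ is a polynomial of total degree at most $n_1+\dots+n_k$.

(i) If $F\in\mathcal C^k$ is null, replacing $F_1$ by $(1-t)F_1+tF_1(\cdot-1)$ gives an alternative for every $t\in(0,1]$. Letting $t\to0$ shows that unbiased tests are similar. So assume similarity, and take any $F\in\mathcal C^k$.

Let $s=n_1+\dots+n_k+1$. Choose distinct points $x_1,\dots,x_s$ and smooth, compactly supported functions $h_j$ with $h_j(x_l)=1(j=l)$. For $e\in\mathbb R^s$, define signed measures of total mass one through their cdfs
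$$F_i^e=F_i+\sum_{j=1}^s e_j\,(p-F_i(x_j))\,h_j .$$
Let $e\in\{0,1\}^s$ have $e_j=1$ for some $j$. Then $F_i^e(x_j)=p$ for all $i$. Choose $G\in\mathcal C$ with $G(x_j)=p$.

The density of $F_i^e$ is continuous, and it is positive outside a compact set. Hence, for small $t\ge0$, all the cdfs $(1-t)G+tF_i^e$ belong to $\mathcal C$ and have $p$-quantile $x_j$. Along this family, $\gamma$ is a polynomial in $t$ that vanishes on an interval. Setting $t=1$ gives $\gamma(F^e)=0$.

The polynomial $e\mapsto\gamma(F^e)$ has degree less than $s$, so each of its monomials omits a variable. Therefore
$$0=\sum_{e\in\{0,1\}^s}(-1)^{e_1+\dots+e_s}\gamma(F^e)=\gamma(F).$$

(ii) Let $v_1<v_2<v_3$ be the three smallest points of $V$, and regard $\gamma$ as a polynomial in the free values of the cdfs. Suppose $\gamma\not\equiv0$. Write $\gamma=(F_1(v_1)-p)^j\widetilde\gamma$, where $\widetilde\gamma$ does not vanish identically on the hyperplane $F_1(v_1)=p$. Every nonempty relatively open subset of this hyperplane then contains a point with $\widetilde\gamma\ne0$. Below, all point masses are taken positive.

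First choose such a point with $F_i(v_1)>p$ for all $i\ge2$. Slightly increasing $F_1(v_1)$ gives a null configuration, and slightly decreasing it gives an alternative. By unbiasedness $\gamma$ changes sign, so $j$ is odd.

Next choose such a point with $F_i(v_2)<p<F_i(v_3)$ for all $i\ge2$. Both perturbations now give alternatives, so $j$ is even. This is a contradiction. □

**Proof of Theorem 3** Constants depend only on $k$ and $p$, and we may assume that $n$ is large. Put $v_i=\sqrt{n_i\log n}$. By Hoeffding's inequality, the event
$$E=\{|K_i-n_ip|\le v_i\text{ for all }i\}$$
has probability at least $1-2kn^{-2}$.

We use the quantile coupling inequality of Komlós et al. (1975); see also Mason and Zhou (2012). It states that a standardized $\mathrm{Bin}(n_i,p)$ variable $Y$ can be coupled with a standard normal variable so that they differ by at most $C(1+Y^2)/\sqrt{n_i}$ whenever $|Y|\le c\sqrt{n_i}$. We thus obtain $Z\sim N(0,I_k)$, independent of the sequences $A,B$ of Lemma 12(iii), such that on $E$
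$$|z(K)-Z|\le Cn^{-1/2}\log n,\qquad |Z|\le C\sqrt{\log n}. \tag{6}$$

*Upper bound.* We construct a curve that is independent of $Z$. Let $l_i=\lfloor n_ip\rfloor$, and let $N_i^0(u)$ count the values at most $u$ among
$$A_{i1},\dots,A_{il_i},\ B_{i1},\dots,B_{i,n_i-l_i}.$$
With $u(t)$ from Lemma 12(ii), put $Y_i(t)=(N_i^0(u_i(t))-l_i)/\sigma_i$. The points $Y(t)$ form a finite increasing chain through $0$. Almost surely, consecutive points differ by at most $1/\sigma_i$ in coordinate $i$. Both ends of the chain have norm at least $c\sqrt n$.

Join consecutive points by segments and extend to a monotone curve $\Gamma$. Since $\Gamma$ depends only on $A$ and $B$, Lemma 11 gives
$$P(\operatorname{dist}(-Z,\Gamma)>r)\le\psi_k(r)\quad\text{for all }r. \tag{7}$$

On $E$, a point of $\Gamma$ nearest to $-Z$ has norm at most $C\sqrt{\log n}$. It therefore lies within $C/\sqrt n$ of some $Y(t)$. For this $t$, we have $|N_i^0(u_i(t))-l_i|\le C_1v_i$ for all $i$.

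Put $h_i=2C_1v_i/n_i$. By Chernoff's inequality, the following hold for all $i$ outside an event of probability $O(n^{-2})$.

(a) Both $N_i^0(p+h_i)-l_i$ and $l_i-N_i^0(p-h_i)$ exceed $C_1v_i$. These are binomial variables with means $(2+o(1))C_1v_i$.

(b) Among the $A_{ij}$ with $|j-l_i|\le v_i+1$ and the $B_{ij}$ with $|j-(n_i-l_i)|\le v_i+1$, at most $C\log n$ lie within $h_i$ of $p$. Their expected number is $O(v_ih_i)=O(\log n)$.

By (a), $|u_i(t)-p|\le h_i$. On $E$, the sample counted by $N_i$ differs from the one counted by $N_i^0$ only through the variables listed in (b). Hence
$$\big|\{N_i(u_i(t))-K_i\}-\{N_i^0(u_i(t))-l_i\}\big|\le C\log n .$$
Since $N(u(t))\in\mathcal N(D)$, this and (6) give
$$T(D)\le|z(K)+Y(t)|+\frac{C\log n}{\sqrt n}\le\operatorname{dist}(-Z,\Gamma)+\frac{C'\log n}{\sqrt n}.$$
The upper bound follows from (7) and the Lipschitz continuity of $\psi_k$.

*Lower bound.* The stated coins have the common quantile $3/2$. Suppose that $x\in I_i(\nu_i)$ for all $i$.

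- If $1\le x\le3/2$, then $\nu_2\le K_2$ and all other coordinates of $\nu$ agree with $K$.
- If $3/2\le x\le2$, then $\nu_1\ge K_1$ and all other coordinates agree with $K$.
- Otherwise $\nu_2=0$ or $\nu_1=n_1$, and $|z(\nu)|\ge c\sqrt n$.

Let $\Gamma_0$ be the union of the nonnegative first axis and the nonpositive second axis. On $E$ we obtain $T(D)\ge\operatorname{dist}(-z(K),\Gamma_0)$. Since
$$\operatorname{dist}(-Z,\Gamma_0)^2=|Z|^2-\max(-Z_1,Z_2,0)^2,$$
the lower bound follows from (6).

For Remark 4, replace the coins by members of $\mathcal C$ with $F_i(3/2)=p$ that put all but an arbitrarily small mass within $1/4$ of the two atoms. The same three cases apply, with $3/4$ and $9/4$ in place of $1$ and $2$. □

**Proof of Theorem 6** It suffices to consider an arbitrary sequence of members of the class. Put $a(0)=1$, $s_i=\omega_i\sqrt{n_i}$ and $\zeta_i=(K_i-n_ip)/s_i$.

The $\omega_i$ are bounded, and $\operatorname{var}(K_i)/s_i^2\to1$ by dominated convergence. We use the following special case of the central limit theorem for triangular arrays of Rio (1995). If the rows are stationary and uniformly bounded, share a summable bound on their strong mixing coefficients, and have variances of the order of their length, then the standardized row sums are asymptotically normal. Adjoining the independent $V_{ij}$ does not increase the mixing coefficients. Hence $\zeta$ converges in distribution to $N(0,I_k)$.

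Next, $\widehat\omega_i/\omega_i\to1$ in probability, for three reasons.

- The $\widehat\xi_{ij}$ differ from $\xi_{ij}=1(U_{ij}\le p)-p$ at no more than $|K_i-n_ip|+1$ indices. Replacing them changes $\widehat\omega_i^2$ by $O_P(b/\sqrt{n_i})$.
- The empirical autocovariance of $\xi_{i\cdot}$ at lag $h$ has variance $O((|h|+1)/n_i)$. The total stochastic error is thus $O_P(b^{3/2}/\sqrt{n_i})$.
- The bias is at most $\sum_h a(|h|)\min(1,2|h|/b)$, which tends to zero.

We now follow the argument of Ghosh (1971). For fixed $y$ and $u=p+ys_i/n_i$,
$$\operatorname{var}(N_i(u)-K_i)\le n_i\sum_{h\in\mathbb Z}\min(|u-p|,a(|h|))=o(n_i).$$
Thus $(N_i(u)-K_i)/s_i\to y$ in probability. By monotonicity, the convergence is uniform for bounded $y$.

Let $\Gamma$ be the nonrandom monotone curve that extends $t\mapsto(n_i(u_i(t)-p)/s_i)_i$, with $u(t)$ from Lemma 12(ii). A point of $\Gamma$ nearest to $-\zeta$ has norm $O_P(1)$, while the attached rays recede to infinity. Evaluating the statistic at the corresponding $N(u(t))$ gives
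$$\widehat T(D)\le\operatorname{dist}(-\zeta,\Gamma)+o_P(1).$$
Couple $\zeta$ with $Z\sim N(0,I_k)$ so that $\zeta-Z\to0$ in probability. Distance functions are 1-Lipschitz, so Lemma 11 completes the proof. □

**Proof of Theorem 7** We may assume $\alpha\ge\beta$. With the sequences of Lemma 12(iii), let $t(l)$ be the statistic (1) of the samples obtained by applying $F_i^{-1}$ to
$$A_{i1},\dots,A_{il_i},\ B_{i1},\dots,B_{i,m_i-l_i}.$$
Put $L_i=\#\{j\le m_i:U_{ij}\le p\}$. Then $T_m(\Theta)=t(L)$. The vector $L$ is independent of $(A,B)$ and has the same law as $L^*$.

Conditionally on $(A,B)$, the function $t$ is fixed. Hence
$$\widetilde\pi=\sum_lP(L^*=l)\,1\big(t(l)\ge t(L)\big)$$
satisfies $P(\widetilde\pi\le u)\le u$ for all $u\ge0$.

For $\kappa=K$, the low observations are exactly those with $U_{ij}\le p$. Therefore $T_{K,l}(\Theta)$ equals either $t(l)$ or $\infty$. By Lemma 12(i), $K\in\mathcal N(\Theta)$. It follows that $\pi(\Theta)\ge\beta+\widetilde\pi$ whenever $K\in\mathcal B$, and so
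$$P(\pi(\Theta)\le\alpha)\le P(K\notin\mathcal B)+P(\widetilde\pi\le\alpha-\beta)\le\alpha .\qquad\square$$

**Proof of Theorem 8** Let $S=z(\mathcal N(\Theta))$, so that $T(\Theta)=\operatorname{dist}(0,S)$. For $Z\sim N(0,I_k)$ independent of the data, put
$$\rho_\kappa=\operatorname{dist}(z(\kappa)+Z,S),\qquad g_\Theta(t)=\max_{\kappa\in\mathcal B\cap\mathcal N(\Theta)}P^*(\rho_\kappa\ge t),$$
where $P^*$ now refers to $(L^*,Z)$. We first show that, for each $\eta\in(0,1)$, with probability tending to one uniformly in the distributions,
$$g_\Theta(T(\Theta)+\eta)-\eta\le\pi(\Theta)\le g_\Theta(T(\Theta)-\eta)+\eta\quad\text{for all }\Theta. \tag{8}$$

Choose $R$ with $P(|Z|>R-1)<\eta/2$, and let $y$ and $\varepsilon_n$ be as in Lemma 13. Couple $L^*$ and $Z$ so that $y(L^*)+Z\to0$ in probability. Suppose that
$$\varepsilon_n\le\eta/4,\qquad |Z|\le R-1,\qquad |y(L^*)+Z|\le\eta/4 .$$
For $\kappa\in\mathcal B\cap\mathcal N(\Theta)$ we have $z(\kappa)\in S$. Together with Lemma 13, this gives
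$$\rho_\kappa\le R-1,\qquad|T_{\kappa,L^*}\wedge R-\rho_\kappa|\le\eta/2,\qquad|T_m\wedge R-T\wedge R|\le\eta/4 .$$
Thus $T_{\kappa,L^*}\ge T_m$ forces $T<R$ and $\rho_\kappa\ge T-\eta$. Conversely, $\rho_\kappa\ge T+\eta$ forces $T_{\kappa,L^*}>T_m$. Since $\beta\le k/\lambda^2\to0$, (8) follows.

(i) Let $\Theta=D+v$. For given $x$, the vectors $\nu$ with $x+v_i\in I_i(\nu_i)$ for all $i$ form a lattice box. As $x$ increases, these boxes join corner to corner. Every $\kappa\in\mathcal N(\Theta)$ therefore lies on an increasing path in $\mathcal N(\Theta)$ from $0$ to $(n_1,\dots,n_k)$ with unit steps.

The image of this path under $z$ has steps $O(n^{-1/2})$. If $\kappa\in\mathcal B$, its ends are at distance at least $c\sqrt n$ from $z(\kappa)$. Interpolate it, extend it and apply Lemma 11 with origin $z(\kappa)$. This yields $g_\Theta(t)\le\psi_k(t)+o(1)$, uniformly in $t$, $v$ and the data. Now use (8).

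(ii) Fix $R'>0$. Consider indices $\kappa_i,\nu_i$ within $2w_i$ of $n_ip$ with $|\nu_i-\kappa_i|\le R'\sigma_i$. We claim that, uniformly over these and over $x\in I_i(\kappa_i)$, $x'\in I_i(\nu_i)$,
$$\frac{x'-x}{\tau_i}=\frac{\nu_i-\kappa_i}{\sigma_i}+o_P(1). \tag{9}$$
To see this, represent the uniform order statistics as normalized partial sums of standard exponential variables. By Kolmogorov's inequality, the increments of these sums within the window differ from their means by $O_P(\sqrt{w_i})=o_P(\sigma_i)$. The normalizing sum is $n_i(1+o_P(1))$, and the uniform order statistics in the window tend to $p$. Since $F_i^{-1}$ is continuously differentiable near $p$, (9) follows from the mean value theorem.

Let $\Lambda\theta=((\theta_i-\widehat Q_i)/\tau_i)_i$. Take $\kappa\in\mathcal B$, $\theta\in\prod_iI_i(\kappa_i)$ and $x\in\mathbb R^k$ with $|x|\le R$. For each pair $(\nu,\theta')$ with $\theta'\in\Theta\cap\prod_iI_i(\nu_i)$, compare the vectors
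$$z(\nu)-z(\kappa)-x\qquad\text{and}\qquad\Lambda\theta'-\Lambda\theta-x .$$
If $|\nu_i-\kappa_i|\le(2R+2)\sigma_i$, their $i$th coordinates differ by $o_P(1)$, by (9). Otherwise, by monotonicity, both coordinates have absolute value at least $R$, on an event of probability tending to one. Minimizing over the pairs gives
$$\operatorname{dist}(z(\kappa)+x,S)\wedge R=\operatorname{dist}(\Lambda\theta+x,\Lambda\Theta)\wedge R+o_P(1), \tag{10}$$
uniformly in $\Theta,\kappa,\theta$ and $x$.

Taking $\kappa_i=\lceil n_ip\rceil$, $\theta=\widehat Q$ and $x=0$ shows that $T\wedge R=W\wedge R+o_P(1)$ uniformly in $\Theta$.

If $\kappa\in\mathcal B\cap\mathcal N(\Theta)$, we can take $\theta\in\Theta$ in (10). Then $\operatorname{dist}(\Lambda\theta+Z,\Lambda\Theta)^2$ is exactly $\chi^2_{k-d}$ distributed. As $R$ is arbitrary, $g_\Theta(t)=\bar\chi_{k-d}(t)+o_P(1)$, uniformly over $t$ and over all $\Theta$ with $\mathcal B\cap\mathcal N(\Theta)\neq\emptyset$. For these $\Theta$, the assertion follows from (8).

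For the remaining $\Theta$ we have $\pi=\beta\to0$ and $T\ge\lambda\to\infty$. Hence $\bar\chi_{k-d}(W)\to0$ in probability, uniformly over them. □

**Proof of Corollary 9** Coverage is Theorem 7. Part (i) follows from Theorem 8(i), because $\psi_2(r_\alpha+\epsilon)<\alpha$. Part (ii) follows from Theorem 8(ii), because $W(D_\delta)=|\widehat Q_2-\widehat Q_1-\delta|/\sqrt{\tau_1^2+\tau_2^2}$. □

**Proof of Proposition 10** Let
$$\Delta^2=\inf_x\sum_in_i\operatorname{dist}\big(p,[F_i(x-),F_i(x)]\big)^2 .$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $\sqrt{p(1-p)}\,T(D)\ge\Delta-O_P(1)$. By Theorem 8(i), it is therefore enough to show that $\Delta\to\infty$.

Otherwise, along a subsequence, there are $x$ and $u_i\in[F_i(x-),F_i(x)]$ with $n_i(u_i-p)^2$ bounded. Let $G_i$ be the law of $F_i^{-1}(U')$, where $U'$ has density $p/u_i$ on $(0,u_i)$ and $(1-p)/(1-u_i)$ on $(u_i,1)$. Then $x\in\mathcal Q(G_i)$ for all $i$.

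Under $F$, the likelihood ratio of all observations under $G$ relative to $F$ has second moment at most
$$\prod_i\Big(1+\frac{(u_i-p)^2}{u_i(1-u_i)}\Big)^{n_i}=O(1).$$
By the Cauchy–Schwarz inequality, acceptance probabilities that vanish under $F$ also vanish under $G$. This contradicts the level condition. □

### Auxiliary results

Conditioning on the radius in the next proof is the classical device of Hotelling (1939). Here it gives a lower bound for the measure of a tube.

**Lemma 11** (Gaussian distance to a monotone curve) *If $\Gamma\subset\mathbb R^k$ is a monotone curve through $0$ and $Z\sim N(0,I_k)$, then $P(\operatorname{dist}(Z,\Gamma)>r)\le\psi_k(r)$ for all $r$.*

*Proof* We may assume $r\ge0$. Condition on $|Z|=\varrho$. If $\varrho\le r$, neither the event in question nor the event in (2) occurs.

Let $\varrho>r$ and $s=\sqrt{\varrho^2-r^2}$. By continuity, $\Gamma$ contains points $su$ and $sv$, where $u$ and $v$ are unit vectors in the nonnegative and the nonpositive orthant, respectively. In particular, their angle is at least $\pi/2$. For $|Z|=\varrho$,
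$$|Z-su|\le r\iff\langle Z,u\rangle\ge s,$$
and likewise for $v$. So $\operatorname{dist}(Z,\Gamma)\le r$ whenever $\max(\langle Z,u\rangle,\langle Z,v\rangle)\ge s$.

Project $Z$ onto a plane containing $u$ and $v$, and condition also on the length of the projection. Its direction is uniform on a circle. The two events become arcs of equal length, at most $\pi$, centred at $u$ and $v$. The length of their union is nondecreasing in the angle between $u$ and $v$. Comparison with a right angle gives
$$P\big(\operatorname{dist}(Z,\Gamma)\le r\ \big|\ |Z|=\varrho\big)\ge P\big(\max(Z_1,Z_2)\ge s\ \big|\ |Z|=\varrho\big).$$
The last event is $\{|Z|^2-\max(Z_1,Z_2,0)^2\le r^2\}$. Integrate over $\varrho$. □

**Lemma 12** (Representation by uniform variables)

(i) *Almost surely, $F_i(x-)\le u\le F_i(x)$ implies $x\in I_i(N_i(u))$. In particular, $K\in\mathcal N(\Theta)$ under $H(\Theta)$.*

(ii) *Under $H(D)$ there is a nonrandom, continuous, coordinatewise nondecreasing path $u:[0,k]\to[0,1]^k$ from $(0,\dots,0)$ through $(p,\dots,p)$ to $(1,\dots,1)$ such that, almost surely, $N(u(t))\in\mathcal N(D)$ for all $t$.*

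(iii) *In the i.i.d. case, extend each sample to an infinite sequence. Let $A_{i1},A_{i2},\dots$ be the successive $U_{ij}\le p$, and let $B_{i1},B_{i2},\dots$ be the successive $U_{ij}>p$. These are i.i.d. uniform sequences on $(0,p)$ and $(p,1)$, independent of each other and of the indicators $1(U_{ij}\le p)$.*

*Proof* (i) If $U_{ij}\le u\le F_i(x)$, then $X_{ij}\le x$. If $U_{ij}>u\ge F_i(x-)$, then $X_{ij}\ge x$.

(ii) The boxes $\prod_i[F_i(x-),F_i(x)]$ increase with $x$: each point of an earlier box is coordinatewise at most each point of a later one. In each box, choose the segment from the lower to the upper corner. In the box of one common quantile, choose instead the two segments through $(p,\dots,p)$.

The union of these segments and the two extreme corners of the cube is totally ordered. The coordinate sum takes every value in $[0,k]$ on it. Parametrizing by this sum gives nondecreasing 1-Lipschitz coordinates. Now apply (i), and note that $0$ and $(n_1,\dots,n_k)$ always belong to $\mathcal N(D)$.

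(iii) Start from independent sequences $A$, $B$ and independent Bernoulli$(p)$ indicators. For each indicator, read the next unused element of the corresponding sequence. The result is an i.i.d. uniform sequence from which $A$, $B$ and the indicators are recovered as stated. □

**Lemma 13** (Resampling acts as a translation) *Assume (5), fix $R\ge1$ and put $y_i(l)=(l_i-m_ip)/\sigma_i$. There are random variables $\varepsilon_n\to0$ in probability, depending only on the ranks within the samples, such that for all $\Theta$, all $\kappa\in\mathcal B$ and all $l$ with $|y(l)|\le R$,*
$$\Big|T_{\kappa,l}(\Theta)\wedge R-\operatorname{dist}\big(z(\kappa)-y(l),\,z(\mathcal N(\Theta))\big)\wedge R\Big|\le\varepsilon_n ,\qquad|T_m(\Theta)\wedge R-T(\Theta)\wedge R|\le\varepsilon_n .$$
*The ranks are uniform random permutations, so the convergence is uniform in the distributions.*

*Proof* For large $n$ we have $|l_i-m_ip|\le w_i$. By (5), $l_i\le\kappa_i$ and $m_i-l_i\le n_i-\kappa_i$. So all the resamples in question exist.

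We first locate the omitted observations. Put $m_i'=m_i-\lceil3w_i/\min(p,1-p)\rceil$. The number of low observations among the first $m_i'$ is monotone in $\kappa_i$, and it is hypergeometric with variance $O(n_i)=o(w_i^2)$. Apply Chebyshev's inequality at the two extreme values of $\kappa_i$. With probability tending to one, for all $\kappa\in\mathcal B$, the first $m_i'$ observations contain

- at most $m_i'p+2w_i\le l_i$ low ones, and
- at most $m_i'(1-p)+2w_i\le m_i-l_i$ high ones.

All of them are then retained in every resample under consideration.

Let $M_i$ count the observations with index above $m_i'$ and rank within $2w_i$ of $n_ip$. Then
$$\frac{EM_i}{\sigma_i}\le\frac{(n_i-m_i')(4w_i+1)}{n_i\sigma_i}=O\Big(\frac{\lambda^2}{\sqrt n}\Big)\to0 .$$

Let $J_i(\nu_i)$ be the number of retained observations with rank at most $\nu_i$. It is nondecreasing, and $J_i(\kappa_i)=l_i$. The $j$th interval between the order statistics of the resample is the union of the $I_i(\nu_i)$ with $J_i(\nu_i)=j$. Since $m_i/n_i\to1$, it follows that
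$$T_{\kappa,l}(\Theta)\wedge R=\min_{\nu\in\mathcal N(\Theta)}|y(J(\nu))|\wedge R+o(1)$$
uniformly.

Now compare $y(J(\nu))$ with $z(\nu)-z(\kappa)+y(l)$. In coordinate $i$, their absolute difference is the number of omitted observations with ranks between $\kappa_i$ and $\nu_i$, divided by $\sigma_i$. If $|\nu_i-\kappa_i|\le(2R+2)\sigma_i$, this is at most $M_i/\sigma_i$ for large $n$. Otherwise, by monotonicity, both coordinates have absolute value at least $R$, provided $(M_i+1)/\sigma_i\le2$. The two norms, truncated at $R$, therefore differ by at most $\sqrt k\max_iM_i/\sigma_i$. Minimizing over $\nu$ proves the first inequality.

Finally, the first $m_i$ observations form the resample with $\kappa_i=\lfloor n_ip\rfloor$ and $l_i$ equal to the number of low observations among them. This number is hypergeometric with mean $m_ip+O(1)$ and variance $O(n_i-m_i)=o(\sigma_i^2)$. Hence $z(\kappa)\to0$ and $y(l)\to0$ in probability. The second inequality follows from the first, after enlarging $\varepsilon_n$. □
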